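# Locally superlinear decomposed Newton iterations with at most four auxiliary variables per block

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conejo, Nogales and Prieto replace the KKT matrix in Newton's method by a block diagonal matrix, and prove local linear convergence when a spectral radius $\rho^*$ is below one. We keep their assumptions on the problem: Lipschitz second derivatives, independent constraint gradients and second-order sufficiency. For every partition into $N$ blocks we show that, after at most four uncoupled variables are added to each block, a real block diagonal matrix can be chosen with $\rho^*=0$. The iteration, with unit steps and no inner solver, is then locally $p$-step quadratically convergent. Here $p=2b+4N$, and $b$ counts the unknowns involved in the coupling. In the worst case the added variables cannot be omitted and, with four per block, $p$ must grow linearly with $b$. For tree couplings with nonsingular subtree matrices and enough uncoupled variables, an explicit choice makes $p$ depend only on the height of the tree. Both constructions use data from all the blocks.

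## 1. Introduction

Many large optimization models are assembled from subsystems that share a few variables or constraints. Decomposition methods try to solve them through computations confined to single subsystems. The classical techniques coordinate these computations through a master problem or a dual update.

Conejo, Nogales and Prieto [4] proposed to decompose the Newton equations instead. Let $y$ collect the variables and multipliers, let $g(y)=0$ be the first-order conditions, and let $K(y)$ be the KKT matrix. Their basic iteration is
$$y_{k+1}=y_k-\bar K_k^{-1}g(y_k),\tag{1}$$
where $\bar K_k$ is block diagonal and tends to a nonsingular limit $\bar K^*$. Theorem 1 of [4] gives local linear convergence to a solution $y^*$ provided that
$$\rho^*=\rho\big(I-(\bar K^*)^{-1}K(y^*)\big)<1.\tag{2}$$
This condition failed for all the stochastic programs tested in [4]. Theorem 2 of that paper avoids it by means of an inner GMRES iteration, again with a linear rate.

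Later work has followed both routes. Sensitivity-based methods converge linearly under a dominance condition, and quadratically for special structures [14]. Transformed updates extend their local convergence to a wider class of problems [15]. Overlapping blocks give a linear rate that improves with the overlap [13]. Superlinear rates for general problems are obtained in [9, 6, 19], but they count outer iterations, each of which solves a coupled problem centrally or by an inner method.

Our aim is to determine how fast (1) itself can be. This is an inverse eigenvalue problem: we need a real block diagonal $D$ such that every eigenvalue of $DK(y^*)$ equals one. The usual Schur complement preconditioners do not have this property [11, 18]. Fisher and Fuller [7] and Ballantine [1] obtain $\rho^*<1$ by real diagonal scaling when the leading principal minors are nonzero. Friedland [8] assigns any spectrum, but needs complex scalings and nonzero principal minors; see [17] for generic extensions.

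The closest results belong to decentralized control, where uncoupled variables play the part of controller states. The theory of Corfmat and Morse [5] assigns the spectrum using one controller whose order may grow with the dimension of the whole system. Controllers of lower order have been studied for generic systems [16].

We prove that four uncoupled variables per block suffice to reach $\rho^*=0$ with real matrices. This holds for every partition of every problem satisfying the assumptions of [4], with no genericity or weak coupling condition (Theorem 1). Condition (2) can thus always be met, and the linear rate becomes superlinear without an inner iteration. A block that is large compared with its interface needs no added variables. The matrices we construct are generally nonsymmetric, and they are not obtained by deleting entries of $K$.

We consider the two equality constrained patterns of [4]. Any barrier terms are included in the objective, with a fixed barrier parameter.

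- *Complicating constraints:*
$$\min f(x_1,\dots,x_N)\quad\text{s.t.}\quad h(x_1,\dots,x_N)=0,\quad c_j(x_j)=0,\ \ j=1,\dots,N.\tag{3}$$
- *Complicating variables:*
$$\min f(x_0,\dots,x_N)\quad\text{s.t.}\quad c_0(x_0)=0,\quad h_j(x_0,x_j)=0,\ \ j=1,\dots,N.\tag{4}$$

Section 2 motivates the approach on two blocks. Section 3 gives the algorithm and its convergence theory. Section 4 proves lower bounds and discusses the cost of the matrices, and Section 5 concludes.

## 2. A two-block example

Let $0<\beta<1$, and minimize $\frac12x_1^2+\beta x_1x_2+\frac12x_2^2$ with one variable in each block. Then every real diagonal $\bar K^*$ has $\rho^*\ge\beta$.

To see this, write $(\bar K^*)^{-1}=\operatorname{diag}(\alpha_1,\alpha_2)$ and suppose $\rho^*<1$. The matrix $(\bar K^*)^{-1}K$ has positive trace and determinant, so $\alpha_1,\alpha_2>0$. Its eigenvalues $s_1,s_2$ are therefore real, and they lie in $[1-\rho^*,1+\rho^*]$. Hence
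$$(\rho^*)^2\ge\Big(\frac{s_1-s_2}{s_1+s_2}\Big)^2=1-\frac{4\alpha_1\alpha_2(1-\beta^2)}{(\alpha_1+\alpha_2)^2}\ge\beta^2 .$$

Now add $\frac12z^2$ to the objective, place $z$ in the second block, and take
$$K=\begin{pmatrix}1&\beta&0\\ \beta&1&0\\0&0&1\end{pmatrix},\qquad 
\bar K=\begin{pmatrix}1&0&0\\0&1-2\beta^2&\beta^2\\0&-1&1\end{pmatrix}.$$
The characteristic polynomial of $\bar K^{-1}K$ is $(s-1)^3$, so (1) terminates in three steps. The variable $z$ has no effect on the solution. Its role in the iteration is to record the previous step in $x_2$.

## 3. Proposed algorithm

Let $g$ be the gradient of the Lagrangian with respect to variables and multipliers, so that $K=g'$ is symmetric. We fix a KKT point $y^*$, write $K^*=K(y^*)$, and make the assumptions of [4]:

**A.1** The objective and constraints have Lipschitz continuous second derivatives near the solution.

**A.2** The constraint gradients are linearly independent at the solution.

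**A.3** The second-order sufficient conditions hold at $y^*$.

They imply that $K^*$ is nonsingular, that $K$ is Lipschitz near $y^*$, and that $g(y)=K^*(y-y^*)+O(\|y-y^*\|^2)$.

The components of $y$, which we call unknowns, are divided in any way into $N$ blocks of sizes $d_1,\dots,d_N$. In particular, the complicating constraints may be allocated arbitrarily. A matrix is *separable* if it is block diagonal for this partition. The *graph* of a matrix with symmetric zero pattern joins blocks $i\ne j$ when its $(i,j)$ block is nonzero. All matrices are real.

An unknown of block $j$ is *interior* if its row of $K(y)$ vanishes outside block $j$ for all $y$ in a fixed neighborhood of $y^*$. The other $b_j$ unknowns of the block form its *interface*, and $b=\sum_jb_j$. Let $\nu_j$ be the rank of the principal submatrix of $K^*$ on the interior unknowns of block $j$.

The $d_j-b_j$ interior rows are independent and vanish outside the block. Deleting the interface columns lowers their rank by at most $b_j$, so
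$$\nu_j\ge d_j-2b_j.\tag{5}$$
Our general result uses one more condition.

**A.4** $\nu_j\ge4$ for every $j$.

By (5), any block with $d_j\ge2b_j+4$ meets this requirement. In any other block we can enforce it with at most four *auxiliary variables*. These are new variables $z$ that enter the problem only through terms $\frac12z^2$ in the objective. Each one raises $\nu_j$ by one and preserves A.1–A.3, the numbers $b_j$ and the solution of the original problem.

> Add auxiliary variables where needed, and choose $y_0$
> **for** $k=0,1,\dots$
>   Take $\bar K_k=\bar K(y_k)$, as given by Theorem 1 or Theorem 2
>   Solve $\bar K_k\Delta_k=-g(y_k)$, independently in each block
>   Set $y_{k+1}=y_k+\Delta_k$
> **end for**

**Fig. 1.** Decomposition algorithm

### 3.1. Reduction to a matrix problem

Write $e_k=y_k-y^*$. We first record the standard consequence of a nilpotent iteration matrix.

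**Lemma 1.** *Assume A.1–A.3. Let $\bar K^*$ be nonsingular, and suppose that $G=I-(\bar K^*)^{-1}K^*$ satisfies $G^p=0$. If $\|e_0\|$ and all the numbers $\eta_k=\|\bar K_k-\bar K^*\|$ are small enough, then (1) converges to $y^*$ and*
$$\|e_{k+p}\|\le C\Big(\|e_k\|+\max_{k\le i<k+p}\eta_i\Big)\|e_k\|\tag{6}$$
*for all $k$ and some constant $C$. If $\bar K_k=\bar K(y_k)$, where $\bar K(\cdot)$ is Lipschitz and $\bar K(y^*)=\bar K^*$, then (1) converges locally and*
$$\|e_{k+p}\|\le C'\|e_k\|^2\quad\text{for all }k.\tag{7}$$

*Proof.* There are $r>0$, $C_1$ and $C_2\ge1$ such that $\|e_k\|\le r$ and $\eta_k\le r$ imply
$$e_{k+1}=Ge_k+v_k,\qquad\|v_k\|\le C_1(\|e_k\|+\eta_k)\|e_k\|,\qquad\|e_{k+1}\|\le C_2\|e_k\|.$$
If $\|e_k\|\le rC_2^{-p}$, these relations hold for $p$ consecutive steps. Then $e_{k+p}=\sum_{i<p}G^{p-1-i}v_{k+i}$, which gives (6).

Take $\|e_0\|\le rC_2^{-2p}$, and take $\|e_0\|$ and $\sup_k\eta_k$ so small that $C(\|e_0\|+\sup_k\eta_k)\le1/2$. By induction, the errors at multiples of $p$ decrease at least by half each time, and all errors stay below $C_2^p\|e_0\|$. This proves the first claim. In the Lipschitz case $\eta_i=O(\|e_i\|)$, so the same induction applies and (6) becomes (7). ∎

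Estimate (7) gives R-order at least $2^{1/p}$. Next we show that interior unknowns can serve as auxiliary variables.

**Lemma 2.** *Under A.1–A.3, for $y$ near $y^*$ there are nonsingular separable matrices $U,V$, rational in $K(y)$, such that*
$$UK(y)V=M(y)\oplus I.$$
*In block $j$ the identity occupies $\nu_j$ interior positions, and $M$ occupies the other $m_j\le2b_j$ positions. The matrix $M$ is symmetric and nonsingular, and its entries linking different blocks are those of $K$.*

*Proof.* A symmetric matrix has a nonsingular principal submatrix whose order is its rank. Choose $\nu_j$ interior indices in each block accordingly. Let $J$ be their union and $\Gamma$ its complement. In the order $(\Gamma,J)$, set
$$U=\begin{pmatrix}I&-K_{\Gamma J}K_{JJ}^{-1}\\0&K_{JJ}^{-1}\end{pmatrix},\qquad 
V=\begin{pmatrix}I&0\\-K_{JJ}^{-1}K_{J\Gamma}&I\end{pmatrix}.$$
Then $UKV=M\oplus I$ with $M=K_{\Gamma\Gamma}-K_{\Gamma J}K_{JJ}^{-1}K_{J\Gamma}$. The matrices $K_{JJ}$ and $K_{J\Gamma}$ do not link different blocks, and (5) gives $m_j=d_j-\nu_j\le2b_j$. ∎

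If $D$ is separable and nonsingular, so is $\bar K=(VDU)^{-1}$, and
$$I-\bar K^{-1}K=V\big(I-D(M\oplus I)\big)V^{-1}.\tag{8}$$
It therefore suffices to treat $M\oplus I$.

### 3.2. A superlinearly convergent algorithm

We start with blocks of size two. Let $W$ have order $2T$, and call $\{2t-1,2t\}$ its $t$-th *pair*. Let $\delta_t$ be its leading principal minor of order $2t$, with $\delta_0=1$. We say that $W$ is *chained* if:

- $\delta_t\neq0$ for $t=1,\dots,T$;
- for each $t<T$, the Schur complement left after eliminating the first $t-1$ pairs has nonzero $2\times2$ blocks $B_t$ in position $(t,t+1)$ and $C_t$ in position $(t+1,t)$.

The next proof combines the separated scales of [7, 1] with perturbation from a degenerate configuration, an idea used in pole placement [10].

**Lemma 3.** *Let $W$ be chained, and let $\chi$ be a real monic polynomial of degree $2T$. There is a matrix $D$, block diagonal with respect to the pairs, such that $DW$ has characteristic polynomial $\chi$. Moreover, the map from such matrices to the $2T$ nonleading coefficients of the characteristic polynomial has surjective derivative at $D$.*

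*Proof.* The statement is unchanged when $W$ is replaced by $PWQ$, with $P,Q$ nonsingular and block diagonal with respect to the pairs. Indeed, $DPWQ$ is similar to $(QDP)W$.

Let $S_t$ be the $(t,t)$ block of the Schur complement left after eliminating the first $t-1$ pairs. It is nonsingular. For $u_t\in\mathbb R^2$, let $r_t$ be $S_tu_t$ rotated through a right angle. Then $r_t^TS_tu_t=0$, while
$$r_t^TB_tu_{t+1}\qquad\text{and}\qquad r_{t+1}^TC_tu_t$$
are nonzero bilinear forms in $(u_t,u_{t+1})$. Choose nonzero $u_1,\dots,u_T$ at which none of these forms vanishes. Take $r_t^T$ as the first row of the $t$-th block of $P$, and $u_t$ as the first column of the $t$-th block of $Q$. After this replacement,
$$(S_t)_{11}=0,\qquad(S_t)_{21}\ne0,\qquad(B_t)_{11}(C_t)_{11}\ne0,\tag{9}$$
the last relation holding for $t<T$.

For $\theta\in\mathbb R^T$, let $L(\theta)$ add $\theta_t$ times row $2t$ to row $2t-1$, for each $t$. We need three principal minors of $L(\theta)W$:

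- on $\{1,\dots,2t-1\}$ the minor is $\delta_{t-1}(S_t)_{21}\theta_t$;
- on $\{1,\dots,2t\}$ it is $\delta_t$;
- on $\{1,\dots,2t-1,2t+1\}$, for $t<T$, it is a polynomial $\mu_t(\theta)$, and (9) gives $\mu_t(0)=-\delta_{t-1}(B_t)_{11}(C_t)_{11}\neq0$.

Put $a_i=2\lfloor i/2\rfloor-T$. Then
$$a_1<a_2=a_3<a_4=a_5<\dots<a_{2T},\qquad\sum_ia_i=0,$$
so the partial sums $A_i=a_1+\dots+a_i$ are negative for $1\le i<2T$. For $\omega\in\mathbb R^T$ and $\varepsilon>0$, define
$$D=\operatorname{diag}(\varepsilon^{a_1},\dots,\varepsilon^{a_{2T}})\,\operatorname{diag}(1,\omega_1,1,\omega_2,\dots,1,\omega_T)\,L(\theta).$$
Let $\sigma_i$ be the sum of the principal minors of order $i$ of $DW$, and let $\gamma_i$ be the value of this sum prescribed by $\chi$. Every term of $\sigma_i$ contains $\varepsilon$ to a power at least $A_i$. Hence
$$\Phi_i(\theta,\omega,\varepsilon)=\varepsilon^{-A_i}(\sigma_i-\gamma_i)$$
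is a polynomial. Only the index sets listed above attain the least power. At $\varepsilon=0$, with $\pi_t=\omega_1\cdots\omega_{t-1}$, we therefore have
$$\begin{aligned}
\Phi_{2t-1}&=\pi_t\,\delta_{t-1}(S_t)_{21}\,\theta_t&&(t\le T),\\
\Phi_{2t}&=\pi_t\,\big(\omega_t\delta_t+\mu_t(\theta)\big)&&(t<T),\\
\Phi_{2T}&=\pi_T\,\omega_T\delta_T-\gamma_{2T}.
\end{aligned}$$
These expressions vanish at
$$\theta=0,\qquad\omega_t=-\mu_t(0)/\delta_t\ne0\quad(t<T),\qquad\omega_T=\gamma_{2T}/(\pi_T\delta_T).$$

List the odd equations before the even ones, and $\theta$ before $\omega$. At this point the Jacobian with respect to $(\theta,\omega)$ is lower triangular. Its diagonal entries $\pi_t\delta_{t-1}(S_t)_{21}$ and $\pi_t\delta_t$ are nonzero. By the implicit function theorem, $\Phi=0$ has a real solution with nonsingular Jacobian for every small $\varepsilon>0$. This proves both claims. ∎

A KKT matrix may have singular diagonal blocks, and its Schur complements may have cancellations. We now show that three or four auxiliary variables per block remove all such obstructions.

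**Lemma 4.** *Let $M$ be symmetric and nonsingular, with blocks of sizes $m_l\ge1$ and a connected graph. Put $q_l=3$ if $m_l$ is odd and $q_l=4$ if it is even. Form $\hat M=M\oplus I$ by adding $q_l$ auxiliary indices to block $l$. Then there are nonsingular separable matrices $P,Q$, a division of each block into pairs, and an ordering of all the pairs, for which $P\hat MQ$ is chained.*

*Proof.* For a set $Z$ of indices of $M$, let $Z_l$ be its part in block $l$. Call $Z$ *regular* if $M_{ZZ}$ is nonsingular. The empty set is regular.

*Step 1: pivot transforms.* For regular $Z$ with complement $Y$, the principal pivot transform [20] is
$$M^Z=\begin{pmatrix}M_{ZZ}^{-1}&-M_{ZZ}^{-1}M_{ZY}\\M_{YZ}M_{ZZ}^{-1}&M_{YY}-M_{YZ}M_{ZZ}^{-1}M_{ZY}\end{pmatrix}.$$
The relation $v=Mu$ is equivalent to $v'=M^Zu'$, where $(u',v')$ is obtained by exchanging $u_\alpha$ and $v_\alpha$ for all $\alpha\in Z$.

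The zero pattern of $M^Z$ is symmetric. Its graph is connected, because a splitting of $M^Z$ as a direct sum over two sets of blocks would pass to $(M^Z)^Z=M$.

For index sets $A,B$ of equal size, write $M[A,B]$ for the submatrix with rows $A$ and columns $B$. Then $M^Z[A,B]$ is nonsingular if and only if
$$M\big[(Z\setminus B)\cup(A\setminus Z),\ (Z\setminus A)\cup(B\setminus Z)\big]\tag{10}$$
is nonsingular. Indeed, singularity of $M^Z[A,B]$ means that some nonzero solution of $v'=M^Zu'$ has $u'=0$ outside $B$ and $v'=0$ on $A$. After the exchange, this says that $u$ vanishes outside the column set in (10) and $v$ vanishes on its row set.

*Step 2: nonzero minors of prescribed shape.* Let $\kappa_1,\dots,\kappa_N$ be integers, and let $i,j$ be blocks, possibly equal. Let $Z$ be regular, and let $\mathcal A$ be a set of blocks that contains $i,j$ and induces a connected subgraph of the graph of $M^Z$. Suppose that $\tau_l=\kappa_l-|Z_l|$ satisfies
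$$0\le\tau_l\le q_l\ \text{ for all }l,\qquad\tau_i,\tau_j\le2,\qquad\tau_l\in\{1,2\}\ \text{ for }l\in\mathcal A\setminus\{i,j\}.\tag{11}$$
We claim that $\hat M$ has nonsingular submatrices of both of the following shapes:

(a) $\kappa_l$ rows and $\kappa_l$ columns in every block $l$;

(b) the same, with one more row in block $i$ and one more column in block $j$.

For (a), take $Z$ together with $\tau_l$ auxiliary indices in each block. If $i=j$, one further auxiliary index gives (b).

If $i\ne j$, take a shortest path $i=l_0,\dots,l_n=j$ in the induced subgraph. For $s=1,\dots,n$, choose a nonzero entry of $M^Z$ with row $\alpha_s$ in block $l_{s-1}$ and column $\beta_s$ in block $l_s$. Put $A=\{\alpha_s\}$ and $B=\{\beta_s\}$. Since the path is shortest, the entry $(\alpha_s,\beta_{s'})$ vanishes for $s'>s$. Thus $M^Z[A,B]$ is triangular and nonsingular, and the submatrix (10) is nonsingular too.

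Let $o_l=|A_l\cap Z|+|B_l\cap Z|$. In block $l$, the submatrix (10) has $|Z_l|+|A_l|-o_l$ rows and $|Z_l|+|B_l|-o_l$ columns. Add the following numbers of auxiliary indices to both its rows and its columns:

- $\tau_l$ in a block off the path;
- $\tau_l+o_l$ at an end of the path, where $o_l\le1$;
- $\tau_l-1+o_l$ inside the path, where $o_l\le2$.

By (11), all these numbers lie between $0$ and $q_l$. The resulting submatrix is nonsingular and has shape (b).

*Step 3: the order of the pairs.* There is an increasing chain of regular sets, from the empty set to the full set, that adds one or two indices at a time. This is the pivoting argument of [2]: the remaining Schur complement is symmetric and nonsingular, so it has a nonsingular principal submatrix of order one or two.

We form a list $i_1,\dots,i_T$ of blocks in three stages.

1. List every block once, so that each initial segment is connected in the graph of $M$.
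2. For each step $Z\subset Z'$ of the chain, list the blocks in which $\lfloor|Z_l|/2\rfloor$ increases. There are at most two, and each increase equals one.
3. List every block once, so that each final segment is connected in the graph of $M^{-1}$. This graph is connected by Step 1.

Block $l$ appears $\lfloor m_l/2\rfloor+2=(m_l+q_l)/2$ times. Let the $t$-th pair consist of the next two unused indices of block $i_t$.

Fix $t$. Let $\kappa_l$ be twice the number of occurrences of $l$ among $i_1,\dots,i_{t-1}$. Put $i=i_t$ and $j=i_{t+1}$, where $i_{T+1}=i_T$. We check that Step 2 applies in every case.

- *Position $t$ is in stage 1.* Take $Z=\emptyset$ and $\mathcal A=\{i_1,\dots,i_{t+1}\}$. Then $\tau_l=2$ on the blocks already listed, and $\tau_l=0$ elsewhere.
- *Position $t$ is the first one produced by a step $Z\subset Z'$.* Use $Z$, and let $\mathcal A$ contain all blocks. Here $\kappa_l=2\lfloor|Z_l|/2\rfloor+2$, so every $\tau_l$ is $1$ or $2$.
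- *Position $t$ is the second one produced by that step.* Use $Z'$ and all blocks. For $l\ne i$ we have $\kappa_l=2\lfloor|Z'_l|/2\rfloor+2$, so $\tau_l\in\{1,2\}$. Block $i$ received exactly one index, so $|Z'_i|$ is even and $\tau_i=0$.
- *Position $t$ is in stage 3.* Let $Z$ be the full set and $\mathcal A=\{i_t,\dots,i_T\}$. Then $\tau_l=q_l-2\in\{1,2\}$ on $\mathcal A$, and $\tau_l=q_l$ elsewhere.

*Step 4: the choice of $P$ and $Q$.* Order $P\hat MQ$ by pairs. For each $t$, consider its minor on the first $t-1$ pairs. For $t<T$, consider also the two minors obtained by adjoining row $2t-1$ and column $2t+1$, or row $2t+1$ and column $2t-1$.

Each of these minors is a polynomial in the entries of the separable matrices $P,Q$. By Steps 2 and 3 and the symmetry of $\hat M$, each is nonzero for some choice of separable permutation matrices. Finitely many nonzero polynomials are simultaneously nonzero at some real point. We can therefore choose $P,Q$ so that all these minors, and also $\det P$ and $\det Q$, are nonzero.

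It follows that $\delta_1,\dots,\delta_T\ne0$. The two bordered minors equal $\delta_{t-1}(B_t)_{11}$ and $\delta_{t-1}(C_t)_{11}$, so $P\hat MQ$ is chained. ∎

Together, Lemmas 3 and 4 show that every real monic polynomial of the right degree is the characteristic polynomial of $D\hat M$ for some real separable $D$. We can now prove the main result.

**Theorem 1.** *Assume A.1–A.4, and let $p=2b+4N$. There is a Lipschitz function $\bar K(y)$, defined near $y^*$, whose values are real nonsingular separable matrices, such that*
$$\big(I-\bar K(y)^{-1}K(y)\big)^p=0\tag{12}$$
*at $y=y^*$. Consequently $\rho^*=0$, and the algorithm in Figure 1 converges locally to $y^*$ with*
$$\|y_{k+p}-y^*\|\le C\|y_k-y^*\|^2\quad\text{for all }k.$$
*If the graph of $K^*$ is connected, $\bar K(y)$ can be taken to be an analytic function of $K(y)$ satisfying (12) at every $y$ near $y^*$.*

*Under A.1–A.3 alone, the same conclusions hold after at most four auxiliary variables are added to each block.*

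*Proof.* Suppose first that the graph of $K^*$ is connected. If $N=1$, take $\bar K=K$. Otherwise apply Lemma 2. The matrix $M(y^*)$ has a connected graph and nonempty blocks. By A.4, we can use $q_j$ of the $\nu_j$ identity positions of each block to write
$$M(y)\oplus I=\hat M(y)\oplus I'.$$
The order of $\hat M$ is $n=\sum_j(m_j+q_j)\le p$.

Lemma 4 gives a chained matrix $W=P\hat M(y^*)Q$. Apply Lemma 3 with $\chi(s)=(s-1)^n$, and let $D_0$ be the resulting matrix. Every pair lies in one block, so $D^*=QD_0P$ is separable. The matrix $D^*\hat M(y^*)$ is similar to $D_0W$, and hence has characteristic polynomial $\chi$. The same similarity shows that the coefficient map, on separable matrices, has surjective derivative at $D^*$.

By the implicit function theorem there is a separable $D$, analytic in $\hat M$ near $\hat M(y^*)$, such that $D\hat M$ has characteristic polynomial $\chi$. This $D$ is nonsingular, and the Cayley–Hamilton theorem gives $(I-D\hat M)^n=0$. Extend $D$ by $I'$. Then (8) yields (12) for all $y$ near $y^*$, and A.1 makes $\bar K(y)$ Lipschitz.

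If the graph of $K^*$ is not connected, apply this construction to the principal submatrix of $K(y)$ on each component, with the same interior indices. Since $K^*$ is the direct sum of these submatrices at $y^*$, identity (12) holds there.

Lemma 1 now gives the convergence estimate. The last assertion holds because auxiliary variables enforce A.4. ∎

### 3.3. Trees and the complicating variables case

When the blocks are coupled along a tree, additional interior unknowns allow an explicit choice of $\bar K$, with $p$ independent of $b$. The construction extends Section 2. It rests on block elimination, as do the optimal interface conditions and nilpotent subdomain iterations of [12, 3]. Here the elimination is carried out by iteration (1), on disjoint blocks that all move at once.

**Theorem 2.** *Assume A.1–A.3 and the following conditions:*

1. *For $y$ near $y^*$, the graph of $K(y)$ is contained in a fixed rooted tree of height $\ell$ on the blocks.*
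2. *For each block, the principal submatrix of $K^*$ on that block and its descendants is nonsingular.*
3. *Every block with children has $\nu_j\ge b_j$.*

*Then there is a nonsingular separable $\bar K(y)$, rational in $K(y)$, that satisfies (12) with $p=2\ell+1$ for all $y$ near $y^*$. The algorithm in Figure 1 converges locally and satisfies (7) with this $p$.*

*Proof.* By (8) we may work with $M\oplus I$. Since $U$ and $V$ are separable, condition 2 also holds for $M(y)$ near $y^*$. Starting from the leaves, define
$$W_j=\sum_{c\text{ child of }j}M_{jc}S_c^{-1}M_{cj},\qquad S_j=M_{jj}-W_j.$$
Each $S_j$ is nonsingular, by condition 2 and the Schur determinant formula.

For a block with children, let $F_j$ select its $b_j$ interface components, and put $E_j=W_jF_j^T$. Only the interface columns of $W_j$ can be nonzero, so $W_j=E_jF_j$. Let $w_j$ denote the unknowns of $M$ in block $j$, and let $z_j$ consist of $b_j$ of its identity unknowns. On $(w_j,z_j)$, define $D^{-1}$ to be
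$$\begin{pmatrix}S_j-W_j&E_j\\-F_j&I\end{pmatrix},$$
which has determinant $\det S_j$. On $w_j$ for a leaf use $S_j$, and on all remaining unknowns use the identity.

Apply $I-D(M\oplus I)$ repeatedly to an arbitrary vector, and denote the step by a superscript. The two block rows give
$$z_j^{k+1}=F_j(w_j^{k+1}-w_j^k),\qquad S_j(w_j^{k+1}-w_j^k)=-(Mw^k)_j+E_jz_j^k .$$
Hence, for $k\ge1$,
$$S_jw_j^{k+1}=-\sum_{i\ne j}M_{ji}w_i^k-W_jw_j^{k-1}.\tag{13}$$
For a leaf the last term is absent, and (13) also holds for $k=0$.

Let $j'$ be the parent of $j$. For $k\ge1$ put $\xi_j^k=S_jw_j^k+M_{jj'}w_{j'}^{k-1}$, omitting the second term at the root. By (13), $\xi_j^k=0$ at a leaf for all $k\ge1$, and elsewhere
$$\xi_j^{k+1}=-\sum_{c\text{ child of }j}M_{jc}S_c^{-1}\xi_c^k .$$
Thus all the $\xi_j^k$ vanish for $k\ge\ell+1$.

Descending from the root, a block at depth $d$ has $w_j^k=0$ for $k\ge\ell+1+d$. If it has children, then $d\le\ell-1$, and $z_j^k=0$ for $k\ge\ell+2+d$. The remaining unknowns vanish after one step. The whole vector is therefore zero at step $2\ell+1$, and Lemma 1 completes the proof. ∎

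**Corollary 1.** *Assume A.1–A.3, and suppose that one of the following holds:*

(a) *The problem is (4), with $f=\sum_{j\ge1}f_j(x_0,x_j)$.*

(b) *The problem is (3), both $f$ and $h$ are sums of functions of single groups $x_j$, and each principal submatrix of $K^*$ on $x_j$ and the multipliers of $c_j$ is nonsingular.*

*Then the unknowns can be divided into blocks $0,\dots,N$, with $x_j$ in block $j$, so that Theorem 2 applies with $p=3$ after at most $b_0$ auxiliary variables are added to block $0$.*

*Proof.* In case (a), choose rows of $\nabla_{x_j}h_j$ that form a basis of its row space at the solution, and call the resulting matrix $A_j$. Put their multipliers in block $j$, and put all other multipliers in block $0$. The graph is contained in a star with center $0$.

A null vector of $A_j$, extended by zeros, is a null vector of the full constraint Jacobian. By A.3, the Hessian of the Lagrangian in $x_j$ is positive definite on $\ker A_j$. As $A_j$ has full row rank, the diagonal block of leaf $j$ is nonsingular.

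In case (b), put the multipliers of $c_j$ in block $j$ and those of $h$ in block $0$. The graph is again contained in a star, and the leaf blocks are nonsingular by hypothesis.

In both cases condition 2 at the root is the nonsingularity of $K^*$, and the auxiliary variables enforce condition 3. ∎

## 4. Limits on separable preconditioners

If $\bar K(\cdot)$ is continuous and nonsingular at $y^*$, then $e_p=G^pe_0+o(\|e_0\|)$. So (7) can hold for all nearby starting points only if $G^p=0$. The next result bounds such exponents from below.

**Proposition 1.** *Let $G=I-DK^*$, where $D$ is any nonsingular separable matrix.*

(a) *For every positive multiple $b$ of four, there is a two-block problem satisfying A.1–A.3, with $b$ interface unknowns, for which $\rho(G)\ge1$ for every $D$. If a total of $q\ge1$ auxiliary variables is added, then $G^p=0$ implies $p\ge1+b/q$.*

(b) *If the $(i,j)$ block of $(K^*)^{-1}$ is nonzero, then $G^p=0$ implies that $p$ exceeds the distance from $i$ to $j$ in the graph of $K^*$. This holds for any number of auxiliary variables.*

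*Proof.* (a) Take $x_1,x_2\in\mathbb R^{b/4}$ and $f=0$. Allocate the constraint $x_2=0$ to block 1 and the constraint $x_1=0$ to block 2. Assumptions A.1–A.3 hold, and the diagonal blocks of $K^*$ vanish. Hence $\operatorname{tr}(DK^*)=0$. The eigenvalues of $G$ then have mean one, so $\rho(G)\ge1$.

With the auxiliary variables, the block diagonal part $K_1$ of $K^*$ has rank $q$. Let $\Sigma$ equal $I$ on block 1 and $-I$ on block 2. It commutes with $D$, and $\Sigma K^*\Sigma=2K_1-K^*$. Therefore
$$\Sigma G\Sigma=(2I-G)-2DK_1 .$$
If $G^p=0$, then $2I-G$ is nonsingular, so $\dim\ker G\le q$. It follows that $b+q=\dim\ker G^p\le pq$.

(b) From $G^p=0$ we get $(K^*)^{-1}=(I+G+\dots+G^{p-1})D$. The $(i,j)$ block of $G^a$ vanishes when $a$ is smaller than the distance from $i$ to $j$. Auxiliary variables change neither the graph nor the original entries of the inverse. ∎

With four auxiliary variables per block, part (a) gives $p\ge1+b/8$, while Theorem 1 attains $p=2b+8$. The linear dependence on $b$ is thus unavoidable in a theorem that covers all partitions.

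For part (b), take a tree of diameter $2\ell$, rooted at its center, with adjacency matrix $A$. Minimize the quadratic with Hessian $I-\beta A$, where $\beta>0$ is small. The inverse Hessian has positive entries, so $p\ge2\ell+1$. The exponents in Theorem 2 and, for $N\ge2$, in Corollary 1(a) therefore cannot be lowered in general.

These results count decomposed steps, and do not include the cost of obtaining $\bar K$.

- The matrix of Theorem 1 depends on the whole reduced matrix $M$. It is built from widely separated scales, so $C$ may be large and the region of convergence small.
- The matrix of Theorem 2 requires one pass of block elimination along the tree and involves no small parameter.
- In either case the matrix may be computed once. With $\bar K_k=\bar K(y_0)$, estimate (6) gives a contraction factor $O(\|y_0-y^*\|)$ over every $p$ steps.

## 5. Conclusions

Under the assumptions of [4], and for any partition, at most four auxiliary variables per block allow a real separable matrix with $\rho^*=0$. The simple decomposed iteration then converges locally with R-order at least $2^{1/(2b+4N)}$. For complicating variables with an additive objective, an explicit matrix and more auxiliary variables in the central block give three-step quadratic convergence for any number of subproblems.

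The analysis is local and treats a fixed barrier parameter, and we make no claim about running times. Section 2 shows that auxiliary variables cannot always be avoided, but we do not know whether fewer than four per block always suffice. It also remains open whether the general construction can be made well conditioned.
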